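# DISTRIBUTED TRAINING OUT OF ORDER: REORDERING CUTS THE COST OF LATENCY FROM CUBIC TO LINEAR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Delayed update hides a network latency of $t$ iterations. Each worker steps with its own gradient and corrects the step when the global average arrives. The corrections are applied in the order they were sent, and overtaking has been regarded as a fault. We ask **which order is best**, and show that the sending order can be far from it. Suppose that $s\le t/2$ received corrections may be held back. For $L$-smooth losses and any step size $\gamma\le 1/(2L)$, the best rule approaches stationarity of the method's implicit objective with a worst-case slowdown of $\Theta(1+\min\{t/s,(\gamma Lt)^2\})$. The upper bound needs no convexity, bounded gradients or data similarity. The lower bound covers all orders, including randomized, adaptive and fractional ones. For condition number $\kappa\ge t$ and $\gamma=1/(2L)$, the iteration count is $\kappa+t^3$ in sending order, $\kappa+t^2$ with one correction held back, and $\kappa+t$ with $t/2$ held back, each up to a logarithm of the accuracy. A deterministic rule attains these rates with one extra vector per worker and no extra communication.

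## 1 INTRODUCTION

When workers sit on different continents, many gradients can be computed during one round trip. The *delayed update* of *Distributed Training Across the World* (DTS, 2019) uses this time. A worker applies its local gradient at once. When the average arrives $t$ iterations later, it applies the difference between the two as an error compensation.

Up to $t$ averages are then in transit together, so a late one may overtake an early one. DTS (Sec. 3.2) counts this as a defect, and gives it as a reason to communicate less often. The preference seems natural, since the sending order makes every correction as fresh as possible. To our knowledge, it has not been asked whether this order is a good one.

The sending order has a hidden cost. Along a direction of high curvature, a correction changes the worker's next few gradients, and these return as corrections one round trip later. A pattern of errors can therefore circulate almost unchanged for about $(\gamma Lt)^2$ round trips. Moving corrections to distant positions in the sequence destroys the pattern. We determine how much reordering is needed:

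- We give two rules, *swap* and *leak*, that hold back $s$ corrections. They reduce the slowdown from $1+(\gamma Lt)^2$ to order $1+\min\{t/s,(\gamma Lt)^2\}$, on nonconvex and arbitrarily heterogeneous losses.
- We prove a matching lower bound for every rule with the same backlog. It uses two workers, one parameter and a common initial model.
- For strongly convex losses we find the largest latency that costs only a constant factor. It is of order $\kappa^{1/3}$ in sending order and $\sqrt{s\kappa}$ with backlog $s\ge1$. We also extend the linear rate to stochastic gradients.

## 2 RELATED WORK

**Overlapping communication and computation.** The analysis in DTS (2019) assumes gradients bounded by $G$ and contains the term $4\gamma^2t^2L^2G^2$. It is therefore vacuous once $\gamma Lt\ge1/2$. Delayed Gradient Averaging (Zhu et al., 2021) develops the method for federated learning, with a bound of the same kind. Recent guarantees for related methods also take local steps of size $O(1/(Lt))$, where $t$ steps overlap a communication. These include OLDSGD (Zhou & Pu, 2026), LOSCAR-SGD (Maziane et al., 2026) and LACCO (Kopyshevskiy et al., 2026). In that range our slowdown is $O(1)$, so such analyses cannot detect the effect of order. We obtain matching bounds throughout $\gamma\le1/(2L)$. Those works measure the consensus loss, while we measure the objective that delayed update actually minimizes.

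**Shaping delays.** MLFabric (Viswanathan & Akella, 2019) orders asynchronous updates to keep their delays under control. AsyncMesh (Ajanthan et al., 2026) uses a moving average to estimate staleness. Our rules deliberately widen the distribution of delays. The qualitative fact that dispersed delays can damp oscillations is known in dynamical systems (Atay, 2003).

**Elastic objectives.** The objective reached by delayed update is the one used in elastic averaging (Zhang et al., 2015) and personalized federated learning (Hanzely & Richtárik, 2020). Hanzely et al. (2020) study its complexity over general algorithms, including accelerated ones. We keep the delayed update and vary only when its corrections are applied.

**Update orders and shuffling.** Cyclic coordinate descent can be slower than random sampling by a factor quadratic in the number of coordinates (Sun & Ye, 2021). Random permutations repair that example (Lee & Wright, 2019). This is the closest precedent, and our in-order slowdown is its counterpart. Appendix A.1 explains the connection and what latency changes. Our lower bound adapts the complex test functions that Wilson (2003) used for the Rudvalis shuffle; see also Goel (2006).

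## 3 APPROACH

We first describe a general rule for applying corrections, then two particular rules, and then their fixed points. We use the following notation:

- $W=(w_1,\dots,w_J)$: the models of the $J$ workers, with $\langle U,W\rangle=\frac1J\sum_j\langle u_j,w_j\rangle$.
- $F(W)=\frac1J\sum_jf_j(w_j)$: the loss. In this inner product, $\nabla F(W)=(\nabla f_j(w_j))_j$.
- $P$: the orthogonal projection that replaces each $w_j$ by the mean $\bar w$. We put $Q=I-P$.
- $G_n=\nabla F(W_n)$: the local gradients at iteration $n$.
- $Y_n=QG_n$: the *correction*, local minus average gradient. It is available from iteration $n+t$.
- $t\ge1$ and $0\le s\le t/2$: the latency and the backlog, both integers.
- $\gamma$: the step size. We put $a=\gamma L$ and $\tau=\gamma(t+s)$.

All workers start from one model, so $QW_0=0$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, $c>0$ is an absolute constant, and $t/0=\infty$.

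### 3.1 RELEASE RULES

Let $p_{n,i}\in[0,1]$ be the fraction of correction $i<n$ still pending at iteration $n$. We start with $t+s$ empty corrections: $p_{0,i}=1$ and $Y_i=0$ for $-t-s\le i<0$. A *release rule* chooses weights, common to all workers, with

$$0\le r_{n,i}\le p_{n,i},\qquad r_{n,i}=0\ \text{ for } i>n-t,\qquad \sum_i r_{n,i}=1. \tag{1}$$

The update is

$$W_{n+1}=W_n-\gamma(G_n-C_n),\qquad C_n=\sum_ir_{n,i}Y_i, \tag{2}$$

with $p_{n+1,i}=p_{n,i}-r_{n,i}$ for $i<n$ and $p_{n+1,n}=1$. The latest $t$ corrections are always fully pending. The older ones form the backlog, whose total weight is $s$. By induction,

$$QW_n=-\gamma\sum_ip_{n,i}Y_i. \tag{3}$$

For $s=0$ the only rule is $C_n=Y_{n-t}$. This is the delayed update of DTS, whose delay parameter is $t+1$ in our indexing.

### 3.2 SWAP AND LEAK

**Swap** stores $s$ corrections. At each iteration the workers draw $I$ uniformly from $\{1,\dots,t\}$ with a shared seed. If $I\le s$, they apply stored correction number $I$ and store the new arrival in its place. Otherwise they apply the arrival. Only the order of the corrections changes.

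**Leak** applies the expected weights of swap. It needs a single buffer, with $Z_0=0$:

$$C_n=\Big(1-\frac st\Big)Y_{n-t}+\frac stZ_n,\qquad Z_{n+1}=Z_n+\frac{Y_{n-t}-Z_n}{t}. \tag{4}$$

Both rules are *memoryless*: given the history $\mathcal F_n$ before the choice at iteration $n$,

$$\mathbb E[r_{n,i}\mid\mathcal F_n]=\frac{p_{n,i}}t\quad(i<n-t),\qquad \mathbb E[r_{n,n-t}\mid\mathcal F_n]=1-\frac st. \tag{5}$$

Thus a fraction $s/t$ of the corrections waits about one more round trip.

### 3.3 THE IMPLICIT OBJECTIVE

Suppose the iterates rest at $W$ and all pending corrections equal $Q\nabla F(W)$. Then Eq. 2 and Eq. 3 give $P\nabla F(W)=0$ and $QW=-\tau Q\nabla F(W)$. These are the stationarity conditions of

$$\Psi(W)=F(W)+\frac1{2\tau}\|QW\|^2. \tag{6}$$

All rules with the same $\tau$ therefore share one target. Different backlogs can be given the same $\tau$ by changing $\gamma$ by a factor of at most $3/2$. We write $\Psi^*=\inf\Psi$ and $\Delta=\Psi(W_0)-\Psi^*$.

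## 4 RESULTS

### 4.1 SETTINGS

Each $f_j$ is $L$-smooth and bounded below, and $\gamma L\le1/2$. Gradients are exact unless stated otherwise. Define the slowdown

$$\rho=1+\frac{t^2}{st+(\gamma L)^{-2}}\ \asymp\ 1+\min\Big\{\frac ts,\ (\gamma Lt)^2\Big\}. \tag{7}$$

### 4.2 RESULTS FOR SMOOTH LOSSES

Theorems A.4 and A.7 show that, for every $N\ge t\rho+1/(\gamma L)$,

$$\inf_{\text{rules}}\ \sup_{\text{problems}}\ \frac1{N\Delta}\sum_{n<N}\mathbb E\|\nabla\Psi(W_n)\|^2\ \asymp\ \frac{\rho}{\gamma N}. \tag{8}$$

Swap and leak both attain this order. The lower bound holds even for convex losses and for rules that know the losses.

### 4.3 RESULTS FOR STRONGLY CONVEX LOSSES

Let each $f_j$ be $\mu$-strongly convex, and put

$$\kappa=\frac L\mu,\qquad T=\frac1{\gamma\mu}+t\rho. \tag{9}$$

Swap and leak keep $\mathbb E\Psi(W_n)-\Psi^*$ below $\varepsilon\Delta$ after $O(T\log(1/\varepsilon))$ iterations. If $\gamma\mu t\le1$ and $\varepsilon\le c/t$, every rule needs $\Omega(T)$ iterations to do so in the worst case. The condition $\gamma\mu t\le1$ holds whenever $t\le\kappa$.

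| Backlog | Slowdown $\rho$ | Time $T$ | Largest $t$ with $T=O(\kappa)$ |
|---|---|---|---|
| $0$ (delayed update) | $t^2$ | $\kappa+t^3$ | $\kappa^{1/3}$ |
| $1$ | $t$ | $\kappa+t^2$ | $\kappa^{1/2}$ |
| $s\ge1$ | $t/s$ | $\kappa+t^2/s$ | $(s\kappa)^{1/2}$ |
| $\lfloor t/2\rfloor$ | $1$ | $\kappa+t$ | $\kappa$ |

Table 1: Optimal orders of magnitude for $\gamma=1/(2L)$ and $2\le t\le\kappa$. Tuning $\gamma$ does not improve the last column (Corollary A.7.1).

### 4.4 SCOPE

Reordering speeds up convergence but does not remove the bias of delayed update. For strongly convex losses, let $W^*$ minimize $\Psi$, let $W^\circ$ minimize $F$ subject to $QW=0$, and put $\zeta=\|\nabla F(W^\circ)\|$. Strong monotonicity gives $\mu\|W^*-W^\circ\|^2+\|QW^*\|^2/\tau\le\zeta\|QW^*\|$. Hence $\|W^*-W^\circ\|^2\le\tau\zeta^2/(4\mu)$.

The lower bounds concern the iterates of Eq. 2, including their mean across workers. They do not cover averaging over time, momentum or other algorithms. Eq. 1 releases one unit per iteration, so it describes reordering controlled by the workers. We do not claim that the noise term in Theorem A.5 is tight.

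## 5 CONCLUSION

The order of error compensation changes the cost of latency by a polynomial factor. We determined the optimal trade-off between backlog and speed, and attained it with a random reordering and with a one-buffer deterministic rule. Our results are theoretical, and the size of the effect in neural network training remains to be measured.

# A APPENDIX

## A.1 CONNECTION TO COORDINATE DESCENT

Suppose corrections are released whole. Regard $x=PW$ and the $t+s$ pending corrections as the variables of

$$F\Big(x-\gamma\sum_iY_i\Big)+\frac\gamma2\sum_i\|Y_i\|^2 .$$

The partial gradient in $Y_i$ is $\gamma(Y_i-Q\nabla F(W))$. Replacing a released correction by the new one is thus a block gradient step, and the sending order is the cyclic order. For identical scalar quadratics, the Hessian in the corrections combines the identity with the all-ones matrix, as in Sun & Ye (2021).

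Latency forbids the usual remedy of uniform sampling, because a block cannot be updated again for $t$ steps. Only $s+1$ blocks are eligible at any time. Lemma A.3 shows what this limited choice achieves, and Lemma A.6 shows that no use of it achieves more. The quadratic term above also corresponds to the energy stored in a delay line in passivity arguments (Anderson & Spong, 1989).

## A.2 THEORETICAL JUSTIFICATION

**Assumption 1** (Smoothness). *Each $f_j:\mathbb R^d\to\mathbb R$ is bounded below and has an $L$-Lipschitz gradient, and $0<a=\gamma L\le1/2$.*

**Assumption 2** (Strong convexity). *Each $f_j$ is $\mu$-strongly convex, with $0<\mu\le L$.*

Assumption 1 holds throughout. Assumption 2 is used only where stated, and $W^*$ then denotes the minimizer of $\Psi$.

### A.2.1 PROOF OF THE CONVERGENCE OF SWAP AND LEAK

Define the energy, the dissipation and the spread of the pending corrections by

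$$V_n=F(W_n)+\frac\gamma2\sum_ip_{n,i}\|Y_i\|^2-\Psi^*,$$

$$e_n=\|PG_n\|^2+\sum_ir_{n,i}\|Y_n-Y_i\|^2,\qquad R_n=\sum_ip_{n,i}\|Y_n-Y_i\|^2.$$

**Lemma A.1.** *For every rule, $V_0=\Delta$, $V_n\ge\Psi(W_n)-\Psi^*$, and*

$$\|G_n-C_n\|^2\le e_n,\qquad V_{n+1}\le V_n-\frac\gamma4e_n.$$

*Proof.* The value of $V_0$ is immediate. Eq. 3 and Cauchy–Schwarz give $\|QW_n\|^2\le\tau\gamma\sum_ip_{n,i}\|Y_i\|^2$, which is the lower bound on $V_n$. By Jensen's inequality,

$$\|G_n-C_n\|^2=\|PG_n\|^2+\|Y_n-C_n\|^2\le e_n.$$

Expanding squares,

$$\langle G_n,G_n-C_n\rangle-\tfrac12\|Y_n\|^2+\tfrac12\sum_ir_{n,i}\|Y_i\|^2=\|PG_n\|^2+\tfrac12\sum_ir_{n,i}\|Y_n-Y_i\|^2\ge\tfrac12e_n.$$

Smoothness now gives $V_{n+1}-V_n\le-\frac\gamma2e_n+\frac{L\gamma^2}2e_n\le-\frac\gamma4e_n$. $\square$

**Lemma A.2.** *For every rule, $\|\nabla\Psi(W_n)\|^2\le e_n+R_n/t$. Under Assumption 2,*

$$V_n\le\frac{\|PG_n\|^2}{2\mu}+\frac\gamma2R_n.$$

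*Proof.* By Eq. 3, $\nabla\Psi(W_n)=PG_n+\frac1{t+s}\sum_ip_{n,i}(Y_n-Y_i)$. Orthogonality and Jensen's inequality give the first claim.

For the second, put $Y^*=-QW^*/\tau$. Then $\Psi^*=F(W^*)+\frac\tau2\|Y^*\|^2$ and $Q(W_n-W^*)=-\gamma\sum_ip_{n,i}(Y_i-Y^*)$. Strong convexity, with Young's inequality on the range of $P$, gives

$$F(W_n)-F(W^*)\le\frac{\|PG_n\|^2}{2\mu}-\gamma\sum_ip_{n,i}\langle Y_n,Y_i-Y^*\rangle.$$

Therefore

$$V_n\le\frac{\|PG_n\|^2}{2\mu}+\frac\gamma2\sum_ip_{n,i}\big(\|Y_i-Y_n\|^2-\|Y^*-Y_n\|^2\big).\qquad\square$$

The dissipation compares $Y_n$ only with released corrections, while $R_n$ compares it with all pending ones. The main step is to bound the spread by the dissipation.

**Lemma A.3.** *For a memoryless rule, any $m\ge0$ and any $N>t$,*

$$\sum_{n=m+t}^{m+N-1}\mathbb ER_n\le60\,t\rho\sum_{n=m}^{m+N-1}\mathbb Ee_n.$$

*Moreover, $\sum_{n<t}R_n\le5t\sum_{n<t}e_n$.*

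*Proof.* By Eq. 5, the terms of $R_n$ with $i<n-t$ have total expectation at most $t\,\mathbb Ee_n$. We bound the other terms in two ways. Fix $n\ge t$ and $n-t\le k<n$.

*Through smoothness.* Since $\|Y_n-Y_k\|\le L\|W_n-W_k\|$, Lemma A.1 gives

$$\mathbb E\|Y_n-Y_k\|^2\le a^2t\sum_{i=n-t}^{n-1}\mathbb Ee_i. \tag{10}$$

The sum over $k$ and $n$ is at most $a^2t^3\sum_{n=m}^{m+N-1}\mathbb Ee_n$.

*Through the backlog.* Let $s\ge1$, and define

$$Z_n=\frac1s\sum_{l<n-t}p_{n,l}Y_l,\qquad b_n=\mathbb E\Big[\|Y_n-Y_{n-t}\|^2+\frac1s\sum_{l<n-t}p_{n,l}\|Y_n-Y_l\|^2\Big].$$

Jensen's inequality gives $\mathbb E\|Y_n-Z_n\|^2\le b_n$. Since $1-s/t\ge s/t$, Eq. 5 gives $b_n\le(t/s)\mathbb Ee_n$. Passing through $Y_i$, we also have

$$\mathbb E\,\frac1s\sum_{l<i-t}p_{i,l}\|Y_{i-t}-Y_l\|^2\le2b_i. \tag{11}$$

The increment $Z_{i+1}-Z_i=(Y_{i-t}-C_i)/s$ has conditional mean $(Y_{i-t}-Z_i)/t$. By Eq. 11, this mean has second moment at most $2b_i/t^2$. By Jensen's inequality, Eq. 5 and Eq. 11, the increment itself satisfies

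$$\mathbb E\|Z_{i+1}-Z_i\|^2\le\frac1{s^2}\,\mathbb E\sum_lr_{i,l}\|Y_{i-t}-Y_l\|^2\le\frac{2b_i}{st}\le\frac{2b_i}t.$$

Split $Z_n-Z_k$ into a sum of at most $t$ conditional means and a sum of martingale differences. Apply Cauchy–Schwarz to the first sum and orthogonality to the second. Each has second moment at most $\frac2t\sum_{i=n-t}^{n-1}b_i$, so $\mathbb E\|Z_n-Z_k\|^2\le\frac8t\sum_{i=n-t}^{n-1}b_i$. The path $Y_n,Z_n,Z_k,Y_k$ now gives

$$\mathbb E\|Y_n-Y_k\|^2\le3b_n+3b_k+\frac{24}t\sum_{i=n-t}^{n-1}b_i. \tag{12}$$

The sum over $k$ and $n$ is at most $30t\sum_{n=m}^{m+N-1}b_n\le\frac{30t^2}s\sum_{n=m}^{m+N-1}\mathbb Ee_n$.

The first claim follows from $t+30\min\{a^2t^3,t^2/s\}\le t+60t(\rho-1)\le60t\rho$.

For $n<t$ only empty corrections are released, so $e_n\ge\|Y_n\|^2$. Summing $R_n\le3t\|Y_n\|^2+2\sum_{0\le k<n}\|Y_k\|^2$ proves the second claim. $\square$

**Theorem A.4.** *Every memoryless rule satisfies, for all $N\ge1$,*

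$$\frac1N\sum_{n<N}\mathbb E\|\nabla\Psi(W_n)\|^2\le\frac{264\,\rho\Delta}{\gamma N}.$$

*Under Assumption 2, it also satisfies $\mathbb E\Psi(W_n)-\Psi^*\le2^{\,1-n/(242T)}\Delta$.*

*Proof.* Lemma A.1 gives $\sum_{n\ge m}\mathbb Ee_n\le4\,\mathbb EV_m/\gamma$. Lemmas A.2 and A.3 then give

$$\sum_{n\ge0}\mathbb E\|\nabla\Psi(W_n)\|^2\le(1+65\rho)\frac{4\Delta}\gamma,$$

which proves the first claim. For the second, $V_n$ is nonincreasing, so

$$(N-t)\,\mathbb EV_{m+N}\le\sum_{n=m+t}^{m+N-1}\mathbb EV_n\le\Big(\frac1{2\mu}+30\gamma t\rho\Big)\frac4\gamma\,\mathbb EV_m\le120\,T\,\mathbb EV_m.$$

Thus the expected energy halves every $t+\lceil240T\rceil\le242T$ iterations. $\square$

We next allow stochastic gradients $G_n+\xi_n$, used both in the local step and in the corrections. Conditionally on the past and on the whole shared seed, the components $\xi_{n,j}$ are independent across workers, have mean zero and have second moment at most $\sigma^2$.

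**Theorem A.5.** *Under Assumption 2, swap and leak with stochastic gradients satisfy*

$$\mu\,\mathbb E\|W_n-W^*\|^2\lesssim\exp(-cn/T)\,\Delta+\gamma T\nu,\qquad \nu=\sigma^2\Big(\frac{\gamma L}J+\gamma^2L^2t\Big).$$

*Proof.* We use a perturbed iterate (Mania et al., 2017). Keep $G_n,Y_n,C_n,e_n,R_n$ defined through the exact gradients at $W_n$. Put $U_n=W_n+\gamma\sum_{i\ge0}p_{n,i}Q\xi_i$. Then

$$U_{n+1}=U_n-\gamma(G_n-C_n)-\gamma P\xi_n,$$

so Eq. 3 holds for $U_n$. The weights depend only on the seed. Martingale orthogonality therefore gives $\mathbb E\|U_n-W_n\|^2\le\frac32\gamma^2t\sigma^2$. In particular, $\eta_n=\nabla F(U_n)-G_n$ has $\mathbb E\|\eta_n\|^2\le\frac32a^2t\sigma^2$.

Define $V_n$ with $F(U_n)$ in place of $F(W_n)$. The three lemmas change as follows.

1. In expectation, the descent inequality gains at most $\gamma\,\mathbb E[\|\eta_n\|\sqrt{e_n}]+\gamma a\sigma^2/(2J)$. Since $\|\eta_n\|\sqrt{e_n}\le e_n/8+2\|\eta_n\|^2$,
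$$\mathbb EV_{n+1}\le\mathbb EV_n-\tfrac\gamma8\,\mathbb Ee_n+3\gamma\nu.$$
2. The proof of Lemma A.2 applies at $U_n$ with gradient $G_n+\eta_n$. Since $1/\mu+\tau\lesssim\gamma T$, it gives
$$\mathbb EV_n\lesssim\mathbb Ee_n/\mu+\gamma\,\mathbb ER_n+\gamma T\nu.$$
3. Eq. 12 and the bound on the backlog terms are unchanged. In Eq. 10, $W_n-W_k$ acquires the terms $W_n-U_n$, $U_k-W_k$ and $-\gamma\sum_{i=k}^{n-1}P\xi_i$. Each has second moment $O(\gamma^2t\sigma^2)$. So the first inequality of Lemma A.3 holds with a larger constant and an additional $O(Nt\nu)$.

Combining these bounds,

$$\sum_{n=m+t}^{m+N-1}\mathbb EV_n\lesssim T\,\mathbb EV_m+N\gamma T\nu.$$

By item 1, each summand is at least $\mathbb EV_{m+N}-3N\gamma\nu$. Taking $N$ to be a large constant multiple of $T$ gives $\mathbb EV_{m+N}\le\frac12\mathbb EV_m+O(\gamma T\nu)$. Iterate this, and use item 1 between multiples of $N$. The theorem follows from $\frac\mu2\|U_n-W^*\|^2\le V_n$ and $\gamma^2t\sigma^2\le\nu/L^2\le\gamma T\nu/\mu$. $\square$

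### A.2.2 PROOF OF THE LOWER BOUND FOR EVERY RULE

We construct a problem whose first $t$ corrections form roughly a square wave, and show that no rule can erase its lowest frequency quickly. Put $\delta=10^{-4}$ and $K=t(\rho-1)=t^3/(st+a^{-2})$. For the construction, assume

$$s+1/a\le\delta t,\qquad 0<\gamma\mu t\le1. \tag{13}$$

Then $t\ge2\cdot10^4$, $K\ge5000t$ and $\mu\le\delta L$.

---

**Hard Problem** ($J=2$, $d=1$)

1. Let $k_0=\lfloor t/2\rfloor$. Start both workers at $w_0=1/L+\big((1-\gamma\mu)^{-k_0}-1\big)/\mu$.
2. Let $f_1(0)=0$ and $f_1'(w)=\min\{Lw,\ 1+\mu(w-1/L)\}$.
3. Let $f_2(w)=\frac L4(w-w_0)^2$.

---

Both losses are nonnegative and satisfy Assumptions 1 and 2. Write $G_n=(h_{1,n},-h_{2,n})$, $Y_n=(y_n,-y_n)$ and $C_n=(v_n,-v_n)$, so that $y_n=(h_{1,n}+h_{2,n})/2$.

*The first round trip.* For $n<t$ we have $v_n=0$. Hence $h_{2,n}=0$ for $n\le t$, and

$$h_{1,n}=(1-\gamma\mu)^{n-k_0}\in[1,2]\quad(n\le k_0),\qquad h_{1,n}=(1-a)^{n-k_0}\quad(k_0\le n\le t). \tag{14}$$

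Here we used $(1-\gamma\mu)^{k_0}\ge1-\gamma\mu k_0\ge1/2$. It follows that

$$w_0=\frac1L+\gamma\sum_{n<k_0}h_{1,n}\le\frac1L+\gamma t\le2\gamma t,\qquad \Delta\le\frac{f_1(w_0)}2\le w_0\le2\gamma t. \tag{15}$$

*Later iterations.* Put $a_1=a$ and $a_2=a/2$. For every rule and all $n\ge t$,

$$h_{j,n+1}=(1-a_j)h_{j,n}+a_jv_n,\qquad h_{j,n},\,y_n,\,v_n\in[0,1]. \tag{16}$$

This follows by induction. All earlier $y_i$ lie in $[0,1]$, and so does their convex combination $v_n$. Worker 1 then moves to $((1-a)h_{1,n}+av_n)/L\in[0,1/L]$, where $f_1'$ is linear.

*The minimizer.* Let $y^*=w_0/(2\tau+3/L)$, which lies in $[0,1/2]$ by Eq. 15. Substitution shows that $\nabla\Psi$ vanishes at $W^*=(y^*/L,\ w_0-2y^*/L)$. In particular, $\|W_0-W^*\|\le w_0$.

A tilde will denote subtraction of $y^*$. The recursion in Eq. 16 also holds for the centered variables, which have absolute value at most $1$.

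**Lemma A.6.** *Under Eq. 13, for any weights satisfying Eq. 1 and any $n$ with $t\le n\le t+K/4000$,*

$$\frac1t\sum_{k=n-t}^{n-1}\tilde y_k^2\ge\frac1{400}.$$

*Proof.* Put $\ell=3/(2a)$, $\theta=2\pi/(t+\ell)$ and $\omega=\exp(\mathrm i\theta)$. Define

$$H_n=\sum_{k=n-t}^{n-1}\omega^k\tilde y_k,\qquad S_n=\sum_{i<n-t}p_{n,i}\tilde y_i,\qquad\beta_j=\frac1{2(1-(1-a_j)\omega)},$$

$$M_n=H_n+\omega^n\sum_{j=1}^2\beta_j\tilde h_{j,n}+\omega^{n-t}S_n.$$

We have $|S_n|\le s$ and $|\beta_j|\le1/(2a_j)$. So for $n\ge t$,

$$|M_n-H_n|\le\ell+s\le\tfrac32\delta t. \tag{17}$$

*The quantity $M_n$ is nearly conserved.* Whatever the weights, $S_{n+1}=S_n+\tilde y_{n-t}-\tilde v_n$. Substitute this and Eq. 16 into $M_{n+1}-M_n$. The terms in $\tilde y_{n-t}$ cancel, and the choice of $\beta_j$ cancels $\omega^n\tilde y_n$. What remains is

$$M_{n+1}-M_n=\omega^n(\varphi-\omega^{-t})\tilde v_n+\omega^{n-t}(\omega-1)S_{n+1},\qquad\varphi=\frac12\sum_{j=1}^2\frac{a_j\omega}{1-(1-a_j)\omega}.$$

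Here $\varphi=\mathbb E\,\omega^X$, where $X$ is an equal mixture of geometric variables on $\{1,2,\dots\}$ with parameters $a_1$ and $a_2$. We have $\mathbb EX=\ell$ and $\mathbb EX^2\le5/a^2$. Since $\omega^{-t}=\exp(\mathrm i\theta\ell)$, Taylor's inequality gives

$$|\varphi-\omega^{-t}|=\big|\mathbb E\exp(\mathrm i\theta(X-\ell))-1\big|\le\frac{5\theta^2}{2a^2}.$$

Therefore

$$|M_{n+1}-M_n|\le\frac{10\pi^2}{a^2t^2}+\frac{2\pi s}t\le\frac{100\,t}K. \tag{18}$$

*Its initial value is large.* For $0\le k\le k_0$ we have $y_k\ge1/2$ and $\sin k\theta\ge0$. At least $t/3-1$ of these indices have $k\theta\in[\pi/6,5\pi/6]$. Thus

$$\operatorname{Im}\sum_{k=0}^{k_0}\omega^ky_k\ge\frac t{12}-\frac14.$$

By Eq. 14, $\sum_{k_0<k<t}y_k\le1/(2a)$. Centering changes the sum by

$$y^*\,\frac{|1-\omega^t|}{|1-\omega|}\le\frac12\cdot\frac{\theta\ell}{2\theta/\pi}=\frac{3\pi}{8a}.$$

Hence $|H_t|\ge t/12-2/a\ge t/12-2\delta t$.

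Eq. 17 and Eq. 18 now give $|H_n|\ge t/12-5\delta t-t/40\ge t/20$ in the stated range. Cauchy–Schwarz completes the proof. $\square$

**Theorem A.7.** *Fix $t\ge1$, $0\le s\le t/2$ and $\gamma L\le1/2$. In each statement below, one problem with $J=2$, $d=1$ and $\Delta>0$ works for every sequence of weights satisfying Eq. 1.*

*(i) There are convex $L$-smooth losses such that, for all $N\ge t\rho+1/a$,*

$$\frac1N\sum_{n<N}\|\nabla\Psi(W_n)\|^2\gtrsim\frac{\rho\Delta}{\gamma N}.$$

*(ii) Let $0<\mu\le L$ and $\gamma\mu t\le1$. There are $\mu$-strongly convex $L$-smooth losses and a fixed finite set $\mathcal I$ of iterations, all at least $cT$, such that*

$$\frac1{|\mathcal I|}\sum_{k\in\mathcal I}\big(\Psi(W_k)-\Psi^*\big)\gtrsim\frac\Delta t.$$

*The mean model is slow as well: $|\bar w_k-\bar w^*|\gtrsim\|W_0-W^*\|/t$ for some $k\ge cT$.*

*Proof.* We use two elementary facts. First, if $s+1/a>\delta t$, then $\rho\le1+4/\delta^2$. Second, if $f_1=f_2=\lambda w^2/2$ with $0<\lambda\le L$, all corrections vanish. From a start $w_0\ne0$, the iterates are then $(1-\gamma\lambda)^nw_0$, and they have magnitude at least $|w_0|/4$ for $n\le1/(\gamma\lambda)$.

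(i) If $s+1/a>\delta t$, take the quadratic with $\lambda=L$. Its first $\lceil1/a\rceil$ iterations contribute at least $L^2w_0^2/(16a)=\Delta/(8\gamma)$ to the sum. This suffices because $\rho\lesssim1$.

Otherwise take the hard problem with $\mu=1/(\gamma t)$. For $k\ge t$ we have $W_k-W^*=(\tilde h_{1,k},-2\tilde h_{2,k})/L$. So the first component of $Q\nabla\Psi(W_k)$ is

$$\tilde y_k+\frac{\tilde h_{1,k}+2\tilde h_{2,k}}{2L\tau}.$$

The fraction has absolute value at most $3/(2at)\le\frac32\delta$. By Lemma A.6, the root mean square of $\|\nabla\Psi(W_k)\|$ is at least $1/25$ on each window $[qt,(q+1)t)$ with integer $1\le q\le K/(4000t)$. There are at least $K/(8000t)$ such windows, all ending before $t\rho$. The sum is therefore $\gtrsim K\ge t\rho/2\ge\rho\Delta/(4\gamma)$, by Eq. 15.

(ii) Suppose $s+1/a>\delta t$ or $K<1/(\gamma\mu)$. Since $t\le1/(\gamma\mu)$, we then have $T\lesssim1/(\gamma\mu)$. The quadratic with $\lambda=\mu$ and $\mathcal I=\{\lfloor1/(\gamma\mu)\rfloor\}$ proves both claims.

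Otherwise Eq. 13 holds and $T\le3K$. Take the hard problem, and let $\mathcal I$ consist of the $t$ iterations starting at $\lfloor K/4000\rfloor\ge t$. On the half-plane $\{w_1\le1/L\}$, which contains $W^*$ and these iterates, $\Psi$ is $L/2$-strongly convex. Therefore

$$\Psi(W_k)-\Psi^*\ge\frac L4\|W_k-W^*\|^2\ge\frac{\tilde y_k^2}{4L}.$$

By Lemma A.6 and Eq. 15, the average over $\mathcal I$ is at least $1/(1600L)\ge\Delta/(1600t)$.

Finally, put $u_k=\bar w_k-\bar w^*=(\tilde h_{1,k}-2\tilde h_{2,k})/(2L)$. Eq. 2 gives $u_k-u_{k+1}=\gamma(\tilde h_{1,k}-\tilde h_{2,k})/2$, so

$$\tilde y_k=\frac3\gamma(u_k-u_{k+1})-2Lu_k.$$

Some $k\in\mathcal I$ has $|\tilde y_k|\ge1/20$. For this $k$,

$$\max\{|u_k|,|u_{k+1}|\}\ge\frac\gamma{140}\ge\frac{\|W_0-W^*\|}{280\,t}.\qquad\square$$

The bounds hold along every sequence of weights, so they also hold for adaptive and randomized rules. Together with Theorem A.4, they prove the claims of Sec. 4.2 and Sec. 4.3.

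**Corollary A.7.1.** *For $t\le\kappa$,*

$$\inf_{0<\gamma\le1/(2L)}T\ \asymp\ \kappa+\min\Big\{\frac{t^2}s,\ \kappa^{2/3}t\Big\}.$$

*In particular, $T=O(\kappa)$ is attainable exactly when $t=O(\max\{\kappa^{1/3},\sqrt{s\kappa}\})$.*

*Proof.* Since $t\le\kappa$, we have $T\asymp\kappa/a+\min\{t^2/s,\ a^2t^3\}$. The first branch is minimized at $a=1/2$. The second branch is at least $2\kappa$, and at least $\kappa^{2/3}t$ by the AM–GM inequality. The choice $a=\min\{1/2,\kappa^{1/3}/t\}$ makes it $O(\kappa+\kappa^{2/3}t)$. $\square$
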